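# A Short Convergence Proof for Gradient Projection Successive Overrelaxation on Symmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Mangasarian and De Leone for gradient projection successive overrelaxation (GP-SOR). If the problem matrix is symmetric and the splitting matrices are bounded and uniformly positive definite, then GP-SOR with exact line search either stops at a solution of the linear complementarity problem or produces a sequence all of whose accumulation points are solutions. The proof streamlines the classical sufficient decrease argument into a single identity, in which one short step lowers the objective by a complementarity gap plus a positive definite form in the direction. No convexity is assumed, and the serial and parallel methods are both covered.

**Key Words:** Linear complementarity problem, successive overrelaxation, gradient projection, matrix splitting, parallel algorithms.

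**Abbreviated Title:** Short convergence proof for GP-SOR.

## 1. Introduction

Mangasarian and De Leone [5] introduced the GP-SOR algorithm for the linear complementarity problem (LCP)

$$z \ge 0,\quad Mz+q \ge 0,\quad z(Mz+q)=0 \tag{1.1}$$

with $M\in R^{k\times k}$ symmetric and $q\in R^k$. Each iteration obtains a direction from a projected SOR sweep and then minimizes

$$f(z) := \tfrac12 zMz+qz \tag{1.2}$$

over the nonnegative points of the resulting line. Their main result [5, Theorem 3.2] is that every accumulation point of the iterates solves (1.1), provided the splitting matrices are bounded and uniformly positive definite. Their proof derives a descent inequality from a projection lemma and bounds the directions by a normalization and contradiction argument. It then extracts a subsequence on which the iterates, the projected points and two sequences of matrices all converge, and takes limits in both the line search and the projection formula.

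The proof given here needs none of these steps. To each iterate $z$ we attach the slack vector $w\ge0$ of the sweep, which differs from $Mz+q$ by a bounded matrix times the direction $d$. Thus $z$ can fail to solve (1.1) only through $zw$ or $d$ being nonzero. One identity shows that the decrease of $f$ bounds both of these, and the theorem follows.

The ingredients are classical. For a unit step, the computation behind the identity is the familiar one for regular splittings; see [2, Section 5.3], [3] and, more recently, [8, Theorem 1]. The closest precedent is Mangasarian [4], who also allowed a damped step after the projection. Those analyses impose a condition that couples the splitting to $M$, which GP-SOR does not require. Comparing an exact line search with a fixed short step is a standard device for descent methods [1, Chapters 1 and 2]. Splitting methods with line search are treated in [2, Section 5.5] and, in a wider framework, in [7].

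The shortest proof we know how to assemble from this literature proves a descent inequality, converts it into a decrease of order $\|d\|^2$, and passes to the limit in the subproblem. Our proof keeps the term $zw$, which that route discards. The descent inequality is then no longer a separate step, and the complementarity of an accumulation point is read off from the decrease of $f$. The saving over [5] is substantial. The saving over the sufficient decrease route is modest: the mechanism is the same, and we claim only a more economical form of it.

Section 2 derives the identity. Section 3 proves the convergence theorem, and Section 4 deduces the parallel version and the admissible relaxation factors. No proof relies on a cited result.

Our notation is that of [5]. Scalar products are written by juxtaposition, $\|\cdot\|$ is the 2-norm or the matrix norm it induces, and $x_+$ has components $\max\{x_s,0\}$. Superscripts count iterations. For an index set $I$, the subvector of $x$ is $x_I$, the corresponding rows of $M$ form $M_I$, and the principal submatrix is $M_{II}$.

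## 2. A GP-SOR Identity for the LCP

Let $\omega>0$, let $E\in R^{k\times k}$ be positive diagonal and let $K\in R^{k\times k}$. A GP-SOR sweep from $z$ produces a point $p$ with

$$p=\Big(z-\omega E\big(Mz+q+K(p-z)\big)\Big)_+ \tag{2.1}$$

Define

$$d:=p-z,\qquad B:=(\omega E)^{-1}+K,\qquad w:=Mz+q+Bd \tag{2.2}$$

Then (2.1) reads $p=(p-\omega Ew)_+$. In each component this says that either $p_s>0$ and $w_s=0$, or $p_s=0$ and $w_s\ge0$. So, as observed in [5], (2.1) is the same as

$$p\ge0,\quad w\ge0,\quad pw=0 \tag{2.3}$$

**2.1 Lemma** (Decrease identity) Let $M$ be symmetric and let (2.1) and (2.2) hold. Then for every real $t$

$$f(z)-f(z+td)=t\,zw+t\,d\big(B-\tfrac t2M\big)d \tag{2.4}$$

**Proof** By the symmetry of $M$, the left side equals $-t\,d(Mz+q)-\frac{t^2}{2}dMd$. Substitute $Mz+q=w-Bd$ and use $-dw=zw-pw=zw$. ∎

## 3. Convergence of Serial GP-SOR

We first state the method of [5, Algorithm 3.1].

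**3.1 GP-SOR Algorithm** Let $z^0\ge0$ and $\omega>0$. Let $E^i$ be positive diagonal and $K^i\in R^{k\times k}$, with $\{(E^i)^{-1}\}$ and $\{K^i\}$ bounded. Assume that for some $\gamma>0$ the splitting matrices $B^i:=(\omega E^i)^{-1}+K^i$ satisfy

$$yB^iy\ge\gamma\|y\|^2\qquad\text{for all } i \text{ and all } y\in R^k \tag{3.1}$$

*Direction.* Let $p^i$ solve (2.1) with $(z,E,K)=(z^i,E^i,K^i)$, and put $d^i:=p^i-z^i$. If $d^i=0$, stop.

*Stepsize.* Put $z^{i+1}:=z^i+\lambda^id^i$, where

$$\lambda^i\in\arg\min_\lambda\{f(z^i+\lambda d^i)\mid z^i+\lambda d^i\ge0\} \tag{3.2}$$

As in [5], the theorem concerns sequences that the algorithm generates, so the minimum in (3.2) is understood to be attained. The point $p^i$ always exists, because (2.3) is an LCP in $p$ with a positive definite matrix, and such a problem has exactly one solution [6]. The algorithm in [5] also requires $\{E^i\}$ to be bounded, which we shall not need.

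**3.2 Theorem** (Convergence of serial GP-SOR) Let $M$ be symmetric. If Algorithm 3.1 stops at $z^i$, then $z^i$ solves (1.1). If it does not stop, then every accumulation point of $\{z^i\}$ solves (1.1).

**Proof** Let $w^i:=Mz^i+q+B^id^i$. If $d^i=0$, then (2.3) is (1.1) at $z^i$.

Suppose the algorithm does not stop, and fix $t\in(0,1]$ with $t\|M\|\le\gamma$. The point $z^i+td^i=(1-t)z^i+tp^i$ is nonnegative, so it competes in (3.2). Hence by (2.4) and (3.1)

$$f(z^i)-f(z^{i+1})\ \ge\ f(z^i)-f(z^i+td^i)\ \ge\ t\,z^iw^i+\tfrac{t\gamma}{2}\|d^i\|^2 \tag{3.3}$$

Both terms on the right are nonnegative, since $z^i\ge0$ and $w^i\ge0$.

Let $z^{i_j}\to\bar z$. The nonincreasing sequence $\{f(z^i)\}$ then converges to $f(\bar z)$, so (3.3) gives $z^iw^i\to0$ and $d^i\to0$. As $\{B^i\}$ is bounded, $w^{i_j}\to M\bar z+q$. Thus $\bar z$ and $M\bar z+q$ are limits of nonnegative vectors whose scalar products tend to zero, which is (1.1). ∎

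**3.3 Remark** The stepsize rule enters only through $z^{i+1}\ge0$ and $f(z^{i+1})\le f(z^i+td^i)$. The theorem therefore also holds for a line search confined to $[0,1]$, and for the constant stepsize $\lambda^i=t$. Like the theorem of [5], it does not assert that an accumulation point exists.

## 4. Convergence of Parallel GP-SOR

Split $\{1,\dots,k\}$ into consecutive blocks $I_1,\dots,I_r$. Write $D$ for the diagonal of $M$ and $L$ for its strictly lower triangular part. The method of [5, Algorithm 4.1] sweeps the blocks independently.

**4.1 Parallel GP-SOR Algorithm** Let $z^0\ge0$, $\omega>0$, and let $E$ be positive diagonal. Assume that for some $\gamma>0$ and every block $I$

$$y\big((\omega E_{II})^{-1}+L_{II}\big)y\ge\gamma\|y\|^2\qquad\text{for all } y\in R^{|I|} \tag{4.1}$$

*Direction.* For all blocks $I$ simultaneously, compute

$$p^i_I=\Big(z^i_I-\omega E_{II}\big(M_Iz^i+q_I+L_{II}(p^i_I-z^i_I)\big)\Big)_+ \tag{4.2}$$

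and put $d^i:=p^i-z^i$. If $d^i=0$, stop.

*Stepsize.* Put $z^{i+1}:=z^i+\lambda^id^i$ with $\lambda^i$ as in (3.2).

**4.2 Theorem** (Convergence of parallel GP-SOR) Let $M$ be symmetric. The conclusions of Theorem 3.2 hold for Algorithm 4.1.

**Proof** Take $E^i=E$, and let $K^i$ be the block diagonal matrix with blocks $L_{I_1I_1},\dots,L_{I_rI_r}$. Then (4.2) is (2.1), and summing (4.1) over the blocks gives (3.1). ∎

For completeness we recover the relaxation intervals of [5, Corollaries 3.3 and 4.4].

**4.3 Corollary** (Admissible relaxation factors) Let $M$ be symmetric and $\omega>0$. For $s$ in a block $I$ put $\sigma_s:=\sum_{\ell\in I,\,\ell\ne s}|M_{s\ell}|$. Each of the following implies (4.1), and hence the conclusions of Theorem 4.2:

(i) $\omega E_{ss}\sigma_s<2$ for every $s$.

(ii) $M$ is positive semidefinite with positive diagonal, $E=D^{-1}$ and $\omega<2$.

**Proof** By symmetry, $yL_{II}y=\frac12y(M_{II}-D_{II})y$.

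(i) The inequality $2|y_sy_\ell|\le y_s^2+y_\ell^2$ gives $yL_{II}y\ge-\frac12\sum_{s\in I}\sigma_sy_s^2$. So we may take $\gamma=\min_s\big((\omega E_{ss})^{-1}-\frac12\sigma_s\big)$.

(ii) The left side of (4.1) equals $(\frac1\omega-\frac12)\,yD_{II}y+\frac12\,yM_{II}y$, and the last term is nonnegative. So we may take $\gamma=(\frac1\omega-\frac12)\min_sD_{ss}$. ∎

With $r=1$ these conditions give (3.1) for the serial method with $E^i=E$ and $K^i=L$. They also cover $K^i=L^T$, which has the same quadratic form.
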